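# A Short Proof of the Greedy Theorem for Back-Arcs Recourse in Kidney Exchanges of Length at Most Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** In robust kidney exchange with back-arcs recourse, an adversary causes failures and each planned exchange is then repaired using its own participants. We consider homogeneous failure, cycles and chains with at most three vertices, and the number of transplants as the objective. For this setting, Glorie, Carvalho, Constantino, Viana and Klimentova showed that a greedy attack solves the linear relaxation of the adversary's problem. Their proof distinguishes six ranges of the failure budget and certifies each with a dual solution. We prove the same theorem with one identity and one inequality, valid for every budget. We also derive their two rounding results, for the adversary's problem and for the robust exchange problem. No duality theorem is used.

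**Keywords:** Kidney exchange; Robust optimization; Integer programming.

## 1 Introduction

A kidney exchange program gathers patients whose willing donors are incompatible with them, and arranges transplants along cycles of such pairs or along chains started by altruistic donors. A planned exchange can break down when a participant leaves or a late test reveals an incompatibility. Under *back-arcs recourse*, the participants who remain may still form a shorter exchange among themselves.

Glorie et al. [7] look for the plan that guarantees the most transplants when an adversary removes up to $b$ vertices and arcs of the compatibility graph. For back-arcs recourse and exchanges with at most three vertices, their Theorem 1 describes a greedy optimal solution of the relaxed adversary's problem. This result is what allows them to solve the robust problem as a single mixed integer program (MIP).

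The relaxation is not quite a continuous knapsack problem, because some cycles have two variables with unequal costs, linked by an ordering constraint. We observe that replacing both costs by their average can only lower the objective, and leaves it unchanged at the greedy solution. The ordering constraints then have no further role, and one comparison with a threshold finishes the proof.

Section 2 reviews related work and Section 3 sets up the model. Section 4 proves the theorem and its two corollaries, and Section 5 concludes. The Appendix checks that the binary model agrees with the failure process on the graph.

## 2 Robust kidney exchange: an overview

The deterministic problem is commonly modelled as a packing of cycles and chains [1]. Back-arcs were used as a selection criterion in [10], and the expected number of transplants under such repairs was studied in [9]. Robust models with recourse go back to the thesis [8] and were developed in [7], whose journal version is [5]. In [11] the authors consider arc failure without recourse, where the worst case removes the heaviest planned exchanges. Later algorithms [4, 13] concentrate on full recourse and its variants. A survey is given in [2].

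The closest work is [7], to which the model, the greedy solution and the damage-per-failure ratios are due. Its Appendix 8.2 forms the dual program, which has seven families of constraints besides the sign restrictions, and matches primal and dual values range by range. We know of no different proof. Our numbering and comparison refer to the preprint [7]; we have not checked them against the texts of [5] and [8].

The tools we use are classical. The threshold comparison is the usual justification of the greedy rule for the continuous knapsack problem [6]. Averaging two consecutive increments is familiar from the relaxation of the multiple-choice knapsack problem [14]. The threshold formula for a sum of sorted numbers, used in Section 4.2, appears in [3, 12]. Our contribution is to apply these ideas so that the dual solutions and the range-by-range computations become unnecessary.

## 3 Robust optimization model

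### 3.1 Robust exchange model

Let $D=(V,A)$ be a directed graph without loops, where $V=P\cup N$ consists of the pairs $P$ and the altruistic donors $N$. Cycles lie in $P$. Chains are paths that start in $N$ and continue in $P$. Let $\mathcal C$ be the set of cycles and chains with at most three vertices. An element $c\in\mathcal C$ has vertex set $V(c)$ and yields $w_c=|P\cap V(c)|$ transplants. A *planned solution* is a vector $x$ with

$$\sum_{c:\,v\in V(c)}x_c\le 1\quad\forall v\in V,\qquad x\in\{0,1\}^{|\mathcal C|}. \tag{1}$$

Failure is *homogeneous*: a scenario removes at most $b$ vertices and arcs in total, where $b$ is a nonnegative integer. Each planned $c$ is then replaced by a best surviving cycle or chain within $V(c)$, if there is one.

### 3.2 Back-arcs recourse

Let $\bar{\mathcal C}$ be the set of three-vertex elements $c\in\mathcal C$ such that every two vertices of $V(c)$ carry a cycle or chain. It consists of two kinds of elements:

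- the 3-cycles whose vertices are joined by all six arcs, for which $w_c=3$;
- the chains $(a,i,j)$ for which $(a,j)$ and $(j,i)$ are also arcs, for which $w_c=2$.

Put $\beta_c=2$ for $c\in\bar{\mathcal C}$ and $\beta_c=1$ otherwise. The adversary has a variable $\zeta_c$ for each $c\in\mathcal C$, and a second variable $\xi_c$ for each $c\in\bar{\mathcal C}$. Thus $c$ has $\beta_c$ variables, and there are $n=|\mathcal C|+|\bar{\mathcal C}|$ in all. A first failure in $c$ sets $\zeta_c$ to zero and a second sets $\xi_c$ to zero. The relaxed adversary's problem of [7] is

$$A'(x):=\min\ F(\zeta,\xi)=\sum_{c\in\mathcal C\setminus\bar{\mathcal C}}w_cx_c\zeta_c+\sum_{c\in\bar{\mathcal C}}x_c\big(\zeta_c+(w_c-1)\xi_c\big) \tag{2}$$

$$\text{s.t.}\quad \sum_{c\in\mathcal C}\zeta_c+\sum_{c\in\bar{\mathcal C}}\xi_c\ \ge\ n-b, \tag{3}$$

$$\zeta_c\le\xi_c\quad\forall c\in\bar{\mathcal C}, \tag{4}$$

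$$0\le\zeta\le1,\qquad 0\le\xi\le 1. \tag{5}$$

The adversary's problem $A(x)$ is the same program with binary variables. We use $A(x)$ and $A'(x)$ also for the optimal values. The value $A(x)$ is the worst-case number of transplants under the plan $x$ (see the Appendix), and the robust exchange problem is $RE:=\max_x A(x)$ subject to (1).

## 4 Solving the robust exchange problem

### 4.1 Solving the adversary's problem

Fix a planned solution $x$. Give each variable of $c$ the *rate* $w_cx_c/\beta_c$. The planned elements with positive rate fall into five classes.

| Class | Planned elements | Variables | Rate | Variables up to and including this class |
|---|---|---|---|---|
| $C_3$ | $c\notin\bar{\mathcal C}$, $w_c=3$ | $\zeta_c$ | $3$ | $b_1=\lvert C_3\rvert$ |
| $C_2$ | $c\notin\bar{\mathcal C}$, $w_c=2$ | $\zeta_c$ | $2$ | $b_2=b_1+\lvert C_2\rvert$ |
| $C_{1.5}$ | $c\in\bar{\mathcal C}$, $w_c=3$ | $\zeta_c,\xi_c$ | $3/2$ | $b_3=b_2+2\lvert C_{1.5}\rvert$ |
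| $C_1$ | $c\notin\bar{\mathcal C}$, $w_c=1$ | $\zeta_c$ | $1$ | $b_4=b_3+\lvert C_1\rvert$ |
| $C_1'$ | $c\in\bar{\mathcal C}$, $w_c=2$ | $\zeta_c,\xi_c$ | $1$ | $b_5=b_4+2\lvert C'_1\rvert$ |

Let $\rho_1\ge\dots\ge\rho_n\ge0$ be the rates of all $n$ variables, and put $\rho_{n+1}=0$. To *cancel* an element means to set all its variables to zero.

**Theorem 1** ([7, Theorem 1]). *Consider back-arcs recourse with homogeneous failure, cycles and chains with at most three vertices, and $w_c=|P\cap V(c)|$. For any planned solution $x$ and integer $b\ge0$, the following solution is optimal for $A'(x)$. Choices within a class are arbitrary, and all variables not mentioned equal 1.*

1. *If $b\le b_1$, cancel $b$ elements of $C_3$.*
2. *If $b_1<b\le b_2$, cancel $C_3$ and $b-b_1$ elements of $C_2$.*
3. *If $b_2<b\le b_3$, cancel $C_3\cup C_2$ and $\lfloor (b-b_2)/2\rfloor$ elements of $C_{1.5}$. If $b-b_2$ is odd, set $\zeta_c=\xi_c=\frac12$ for one further $c\in C_{1.5}$.*
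4. *If $b_3<b\le b_4$, cancel $C_3\cup C_2\cup C_{1.5}$ and $b-b_3$ elements of $C_1$.*
5. *If $b_4<b\le b_5$, cancel $C_3\cup C_2\cup C_{1.5}\cup C_1$ and $\lfloor (b-b_4)/2\rfloor$ elements of $C_1'$. If $b-b_4$ is odd, set $\zeta_c=0$ for one further $c\in C_1'$.*
6. *If $b>b_5$, cancel all five classes.*

*The optimal value is $A'(x)=\sum_{b<i\le n}\rho_i$.*

**Proof.** List the variables as $z_1,\dots,z_n$ in the order of the table, with $\zeta_c$ immediately before $\xi_c$ and the variables of rate zero last. The order of the elements within a class is arbitrary, and $z_i$ has rate $\rho_i$. With $m=\min\{b,b_5\}$, the six items describe a single rule:

> Set $z_1,\dots,z_m$ to 0 and the other variables to 1. If this gives $(\zeta_c,\xi_c)=(0,1)$ for some $c\in C_{1.5}$, replace both values by $\frac12$.

The resulting vector $z^*$ satisfies (4) and (5), and its entries sum to $n-m\ge n-b$. So it is feasible.

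The coefficients in (2) equal the rates except on $C_{1.5}$, where $\zeta_c+2\xi_c=\frac32(\zeta_c+\xi_c)+\frac12(\xi_c-\zeta_c)$. Hence

$$F(z)=\sum_{i=1}^n\rho_iz_i+\frac12\sum_{c\in C_{1.5}}(\xi_c-\zeta_c). \tag{6}$$

At $z^*$ the second sum vanishes, and averaging two variables of equal rate does not change the first. Therefore $F(z^*)=\sum_{i>m}\rho_i=\sum_{i>b}\rho_i$.

For any feasible $z$, the second sum in (6) is nonnegative by (4). Using (5) and the ordering of the rates,

$$F(z)-F(z^*)\ \ge\ \sum_{i\le m}\rho_iz_i-\sum_{i>m}\rho_i(1-z_i)\ \ge\ \rho_{m+1}\Big(\sum_{i=1}^n z_i-(n-m)\Big)\ \ge\ 0 .$$

The last step is (3) if $m=b$, and otherwise $\rho_{m+1}=0$. □

**Corollary 1** ([7, Corollary 1]). *Under the assumptions of Theorem 1, $A(x)=\lceil A'(x)\rceil$.*

**Proof.** Apply the rule above without the averaging step. This gives a feasible binary vector, whose value is $A'(x)$ or $A'(x)+\frac12$ by (6). So $A'(x)\le A(x)\le A'(x)+\frac12$. Finally, $A(x)$ is an integer, because $F$ has integer coefficients. □

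**Example 1.** Suppose that the plan consists of one element from each of $C_3$, $C_{1.5}$ and $C_1'$, and that $b=2$. The positive rates are $3,\frac32,\frac32,1,1$. Deleting the first two gives $A'(x)=\frac72$, so four of the eight planned transplants are guaranteed.

### 4.2 MIP for the robust exchange problem

The single-level formulation of [7] is

$$MIP':=\max\ (n-b)\,r-\sum_{c\in\mathcal C}h_c$$

$$\begin{aligned}
\text{s.t.}\quad r-h_c&\le w_cx_c &&\forall c\in\mathcal C\setminus\bar{\mathcal C},\\
r+\bar h_c-h_c&\le (w_c-1)x_c &&\forall c\in\bar{\mathcal C},\\
r-\bar h_c&\le x_c &&\forall c\in\bar{\mathcal C},
\end{aligned}$$

where $x$ satisfies (1) and $r,h,\bar h\ge0$. For fixed $x$ this is the dual of (2)–(5), but its value can also be computed directly. We write $t^+=\max\{t,0\}$.

**Corollary 2** ([7, Corollary 2]). *Under the assumptions of Theorem 1, $RE=\lceil MIP'\rceil$. Moreover, every plan that is optimal for $MIP'$ is optimal for $RE$.*

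**Proof.** Fix $x$ and $r$, and take each $h_c$ as small as possible. For $c\notin\bar{\mathcal C}$ this gives $h_c=(r-w_cx_c)^+$. For $c\in\bar{\mathcal C}$, the best choice $\bar h_c=(r-x_c)^+$ gives

$$h_c=\max\{0,\ r-(w_c-1)x_c,\ 2r-w_cx_c\}=(2r-w_cx_c)^+,$$

because $w_c\ge2$ makes the middle term at most half of the last one. Thus $\sum_ch_c=\sum_{i=1}^n(r-\rho_i)^+$, and the objective equals

$$\sum_{i=1}^n\min\{r,\rho_i\}-br. \tag{7}$$

Bounding the minimum by $r$ for $i\le b$, and by $\rho_i$ for $i>b$, shows that (7) is at most $\sum_{i>b}\rho_i=A'(x)$. Equality holds at $r=\rho_{m+1}$. Hence $MIP'=\max_xA'(x)$, and the plans optimal for $MIP'$ are those maximizing $A'(x)$. Both claims now follow from Corollary 1, since rounding up is nondecreasing. □

## 5 Conclusions

We have reproved the greedy theorem of [7] and its two corollaries under their original assumptions: homogeneous failure, exchanges with at most three vertices, and the number of transplants as the objective. In this setting the worst case of any plan has a simple description. Split the weight of each planned exchange $c$ into $\beta_c$ equal parts, delete the $b$ largest parts (or all of them, if there are fewer), and round up the sum of the rest.

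The argument relies on the fact that a second failure in an element of $\bar{\mathcal C}$ does at least as much damage as the first, which gives the last term of (6) its sign. Longer exchanges and full recourse are not covered.

## 6 Appendix: validity of the binary model

This section is not used in the proof of Theorem 1. It confirms the interpretation of $A(x)$, which [7] obtains by listing the possible configurations of back-arcs.

**Proposition 1.** *In the model of Section 3, $A(x)$ is the smallest number of transplants that the plan $x$ yields after recourse, over all scenarios with at most $b$ failures.*

**Proof.** Removing an endpoint of an arc destroys every exchange that uses the arc, so it suffices to consider vertex failures. The planned sets $V(c)$ are disjoint. The adversary therefore chooses a number $j_c$ of failures for each planned $c$, with $\sum_c j_c\le b$, and places them in each $V(c)$ independently.

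If $j_c=0$, then $c$ yields $w_c$ transplants. With $j_c=\beta_c$ the adversary can reduce this to zero. Indeed, either at most one vertex remains, or $c\notin\bar{\mathcal C}$ has three vertices and two of them carry no cycle or chain, in which case the third is removed. So we may assume $j_c\le\beta_c$.

If $c\in\bar{\mathcal C}$ and $j_c=1$, the two remaining vertices carry a cycle or chain, which serves every remaining pair. The worst case is the removal of a pair, and it leaves $w_c-1$ transplants.

For $c\notin\bar{\mathcal C}$, encode $j_c=0,1$ by $\zeta_c=1,0$. For $c\in\bar{\mathcal C}$, encode $j_c=0,1,2$ by $(\zeta_c,\xi_c)=(1,1),(0,1),(0,0)$. These are exactly the binary values allowed by (4). The variables of unplanned elements do not occur in (2) and may be set to 1. Then (2) is the worst-case number of transplants for the given $j_c$, and (3) says that $\sum_cj_c\le b$. □
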